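# When Larger Batches Break Selective Sampling: An Example with a Sharp Threshold for Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Outline.** The S⁵C algorithm of Matsushima and Brbić [1] chooses a subsample greedily. It uses a batch of $B$ random points to estimate how much each candidate would lower the LASSO objective. Its guarantees concern $B=1$ and coincide with those for uniform sampling. We show that a larger batch, or exact optimization of the subsample, can make the representation much worse. Throughout, the data are noiseless and semi-random, the number $L$ of subspaces is fixed, and their dimension $d$ grows. Each subspace has at least $(\log d)^{3d}$ points, the subsample has size $\Theta(dL)$, and $\lambda=\sqrt{2\beta\log d/d}$ with $0<\beta<1$.

Section A gives the setting. Section B bounds the number of true connections that any subsample can produce, for arbitrary subspaces. Section C constructs subspaces on which S⁵C has a sharp threshold at an explicit batch size $B^*$. Below $B^*$ the proportion of false connections vanishes, provided $\beta$ is close enough to one. Above $B^*$ the subsample is asymptotically optimal for the objective, yet this proportion tends to $1-1/L$, as it would for random connections. Section D shows that, for an idealized infinite-data algorithm and exactly intersecting subspaces, the representation is independent of the labels. Section E shows that uniform sampling attains the bound of Section B, and compares S⁵C with uniform sampling and with full SSC on the example.

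## Section A: S⁵C algorithm

### Problem and selection rule

There are $L\ge2$ subspaces $\mathcal S_\ell=\operatorname{range}U_\ell$, where each $U_\ell$ has $d$ orthonormal columns. Each contributes $N/L$ independent uniform points from its unit sphere. Given a subsample $S\subset[N]$, column $i$ of the representation $C$ is the least-norm minimizer of

$$\frac12\Big\|x_i-\sum_{j\in S\setminus\{i\}}C_{ji}x_j\Big\|^2+\lambda\sum_{j\in S\setminus\{i\}}|C_{ji}|.\tag{1}$$

Let $r_i$ be its residual, and put $\phi(t)=(|t|-\lambda)_+^2$. S⁵C starts from $S=\varnothing$ and runs $T$ iterations. Each draws a fresh uniform $B$-subset $I\subset[N]$ and adds the index $j\notin S$ with the largest score

$$\frac{B}{|I\setminus\{j\}|}\sum_{i\in I\setminus\{j\}}\phi(\langle r_i,x_j\rangle),\tag{2}$$

if that score is positive. Up to a constant factor, this is the rule in Algorithm 1 of [1]. An empty sum scores zero, and ties go to the smallest index.

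A nonzero $C_{ji}$ is a *true connection* if $x_i$ and $x_j$ come from the same subspace, and a *false connection* otherwise. Let $\mathrm{tc}(S)$ and $\mathrm{fc}(S)$ be their numbers divided by $N$. The false discovery proportion is $\mathrm{FDP}=\mathrm{fc}/(\mathrm{tc}+\mathrm{fc})$. A column is *correct* if it is nonzero and has no false connection. The subspace detection property (SDP) says that all columns are correct. Finally, $\mathrm{gain}(S)$ is one minus twice the average optimal value of (1). Maximizing the gain therefore minimizes the objective.

### Assumptions and notation

Fix $L$, $\kappa>0$ and $\beta\in(0,1)$. We let $d\to\infty$ with

$$T=\lceil\kappa dL\rceil,\qquad \lambda=\tau/\sqrt d,\qquad \tau=\sqrt{2\beta\log d},\qquad N/L\ge(\log d)^{3d}.\tag{3}$$

Put $\eta=(\log d)^{-2}$ and $\sigma=1+d^{-1/4}$. Asymptotic estimates are uniform in $N$, $B$, the dictionary and the iteration. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-d^c}$ for some fixed $c>0$ and all large $d$. We intersect polynomially many such events without comment.

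For $g\sim\mathcal N(0,1/d)$ define

$$p(a)=\mathbb P\{a|g|\ge\lambda\},\qquad\psi(a)=\mathbb E\,\phi(ag),\qquad p=p(1),\qquad\psi=\psi(1).$$

Integration by parts gives $\psi'(a)=2ap(a)/d$. For fixed $a>0$ and $t\in\mathbb R$, Mills' ratio gives

$$p(a)=d^{-\beta/a^2+o(1)},\qquad \psi\sim\frac{2p}{d\tau^2}\asymp\frac{d^{-1-\beta}}{\tau^3},\qquad \frac{p(1+t/\tau^2)}{p},\ \frac{\psi(1+t/\tau^2)}{\psi}\to e^t.\tag{4}$$

In particular $p(\sigma)\sim p$ and $\psi(\sigma)\sim\psi$, while $\psi(a)=o(\psi)$ whenever $(1-a)\tau^2\to\infty$. We also use an *overshoot bound*: given $\sigma|g|>\lambda$, the variable $\sqrt d(\sigma|g|-\lambda)$ is stochastically smaller than an exponential variable of rate $\tau/\sigma^2$.

### Earlier work

Sparse subspace clustering (SSC) [2] is the case $S=[N]$. The semi-random model comes from [3], and true and false connections of the LASSO version are studied in [4, 5]. Uniform subsampling is used in [6]. The guarantees in [1] require the coherence between subspaces to be at most $\lambda$. Our example lies outside that hypothesis, so it limits extensions of those guarantees.

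Exemplar selection [7] adds the worst represented point and is analyzed for independent subspaces. Results on greedy dictionary selection, such as [8], bound the objective. For column selection, [9] gives an example in which a greedy step harms the final objective. The failure here is different, because the greedy subsample is asymptotically optimal and the objective itself rewards false connections. We know of no earlier threshold in the batch size for the correctness of S⁵C.

Our tools are spherical isoperimetry and concentration [10], the degrees-of-freedom calculation for the LASSO [11], a lemma of Song [12], and the Gaussian comparison argument of Chevet and Gordon [13, 14].

## Section B: Arbitrary subspaces

**Theorem 1.** *Assume (3), and let the subspaces be arbitrary. With probability tending to one, the following hold for all $S$ with $|S|\le T$.*

*(a) $\mathrm{tc}(S)\le(1+o(1))Tp/L$ and $\mathrm{gain}(S)\le(1+o(1))T\psi$.*

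*(b) If only $o(N)$ columns contain a false connection, then $\mathrm{gain}(S)\le(1+o(1))T\psi/L$.*

*(c) If $\mathrm{gain}(S)\ge(1-o(1))T\psi$, then $\mathrm{FDP}\to1-1/L$, and at least $(1-1/L-o(1))N$ columns contain a false connection.*

Uniform sampling attains the first bound in (a) and has at least the gain in (b), by Proposition 4. To first order, then, selection adds no true connections, and it can improve on the gain of uniform sampling only with false ones.

We prepare four lemmas. A *dictionary* $K$ is a finite list of unit vectors, and $K_\ell$ lists those drawn from $\mathcal S_\ell$. Let $c(x)$, $r_K(x)$ and $m_K(x)=x-r_K(x)$ be the LASSO coefficients, residual and fit of $x$. By duality, $r_K$ is the Euclidean projection onto the symmetric convex set

$$Q_K=\{z:|\langle z,y\rangle|\le\lambda\text{ for all }y\in K\},$$

and the optimal value is $(\|x\|^2-\|m_K(x)\|^2)/2$.

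Write $\mathbb P_\ell,\mathbb E_\ell$ for a uniform unit vector $x\in\mathcal S_\ell$, and define

$$G_\ell(K)=\mathbb E_\ell\|m_K(x)\|^2,\qquad q_\ell(y)=\mathbb E_\ell\,\phi(\langle r_K(x),y\rangle).$$

Let $G$ and $q$ be their averages over $\ell$. Optimizing only the coefficient of a new unit vector $y$ shows that

$$G_\ell(K\cup\{y\})\ge G_\ell(K)+q_\ell(y).\tag{5}$$

**Lemma 1.** *Let $y$ be a unit vector, $t>0$ and $a=(1+\|U_\ell^\top y\|)/2$. For every $K$, under $\mathbb P_\ell$, the variable $|\langle r_K(tx),y\rangle|$ is stochastically smaller than $\sigma at|g|$. In particular $q_\ell(y)\le\psi(\sigma a)$. If $y\in K$, then*

$$\mathbb P_\ell\{c_y(tx)\ne0\}\le p(\sigma at).\tag{6}$$

*Proof.* The reflection $2r_K-\mathrm{id}$ is nonexpansive. Hence $F(x)=\langle r_K(tx),y\rangle$ is $at$-Lipschitz on $\mathcal S_\ell$. It is odd, so zero is a median. By Lévy's isoperimetric inequality, $|F|$ is stochastically smaller than $at|\vartheta|$, where $\vartheta$ has density proportional to $\cos^{d-2}\vartheta$ on $[-\pi/2,\pi/2]$. The ratio of this density to that of $\mathcal N(0,1/(d-2))$ decreases in $|\vartheta|$. Thus $|\vartheta|$ is stochastically smaller than $\sigma|g|$.

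If $|\langle r_{K\setminus y}(tx),y\rangle|<\lambda$, then $r_K(tx)=r_{K\setminus y}(tx)$ and $c_y(tx)=0$. Applying the first claim to $K\setminus y$ proves (6). □

**Lemma 2.** *The function $f(t)=\mathbb E_\ell\|m_K(tx)\|^2$ is convex, and for $t>0$*

$$f'(t)\le\frac{2t}{d-1}\,\mathbb E_\ell\|c(tx)\|_0,\qquad f(t)\le|K|\,\psi(\sigma t).$$

*Proof.* The function $\|m_K\|^2=\operatorname{dist}(\cdot,Q_K)^2$ is convex with gradient $2m_K$. So $f$ is convex and $f'(t)=2\mathbb E_\ell\langle x,m_K(tx)\rangle$.

On the set where $c$ has a given signed support, the optimality conditions give $m_K(x)=\Pi x+\text{const}$, where $\Pi$ projects onto the span of that support. The Lipschitz field $H(z)=U_\ell^\top m_K(tU_\ell z)$ on $\mathbb S^{d-1}$ therefore satisfies

$$\operatorname{tr}\big[DH(z)(I-zz^\top)\big]\le t\,\|c(tU_\ell z)\|_0$$

almost everywhere. By the divergence theorem on the sphere, the left side has mean $(d-1)\mathbb E\langle z,H(z)\rangle$. This is the first inequality. With (6) it gives

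$$f'(t)\le\frac{2t|K|p(\sigma t)}{d-1}\le|K|\frac{\mathrm d}{\mathrm dt}\psi(\sigma t).$$

Integrating from zero gives the second. □

**Lemma 3.** *Let $f$ be convex and differentiable, with $f(t)\le\psi(\sigma t)$ on $[0,1]$ and $f(1)\ge(1-o(1))\psi$. Then $f'(1)\ge(2-o(1))p/d$.*

*Proof.* For fixed $\delta>0$, convexity and (4) give

$$f'(1)\ge\frac{f(1)-f(1-\delta/\tau^2)}{\delta/\tau^2}\ge\frac{1-e^{-\delta}-o(1)}{\delta}\,\tau^2\psi.$$

Let $\delta\downarrow0$ and use $\tau^2\psi\sim2p/d$. □

**Lemma 4.** *Fix a $d^{-3}$-net, of size $e^{O(d\log d)}$, of the unit sphere of each subspace. Consider the following statistics of a column: its number of true connections, its number of false connections, the indicators that it is zero or has a false connection, its squared fit norm, and $\phi(\langle r_i,y\rangle)$ for each net point $y$. W.o.p., for all $|S|\le T$, the average of each statistic over the columns is within $2N^{-1/3}$ of its mean under $L^{-1}\sum_\ell\mathbb P_\ell$, computed with $K=(x_j)_{j\in S}$.*

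*Proof.* Fix $S$ and condition on $K$. The columns outside $S$ are independent and each statistic lies in $[0,T]$. By Hoeffding's inequality [15], a deviation of $N^{-1/3}$ has probability at most $2\exp(-2N^{1/3}/T^2)$. The columns in $S$ contribute an error $O(T^2/N)$. By (3), we may take a union bound over the $(N+1)^Te^{O(d\log d)}$ choices. □

This error is smaller than every power of $1/d$. From now on we replace column averages by their means.

### Proof of Theorem 1

*Proof.* By (6), each member of $K$ is used with probability at most $p(\sigma)$ on each subspace. Hence

$$\mathrm{tc}\le Tp(\sigma)/L,\qquad \mathrm{fc}\le(1-1/L)\,Tp(\sigma).\tag{7}$$

Together with Lemma 2, this proves (a).

If $x\in\mathcal S_\ell$ has no false connection, then $m_K(x)=m_{K_\ell}(x)$. The norms of both fits are 1-Lipschitz in $x$, so their variances are $O(1/d)=o(T\psi)$. Chebyshev's inequality and Lemma 2 give, for any fixed $\delta>0$,

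$$\mathbb P_\ell\{\text{no false connection}\}\ge\delta\quad\Longrightarrow\quad G_\ell(K)\le|K_\ell|\psi+o(T\psi).\tag{8}$$

Averaging over $\ell$ proves (b).

In (c), the bounds $G_\ell\le T\psi(\sigma)$ force $G_\ell\sim T\psi$ for every $\ell$. Applying Lemma 3 to the function $f/T$ of Lemma 2 gives $\mathbb E_\ell\|c(x)\|_0\ge(1-o(1))Tp$. Both bounds in (7) are therefore asymptotic equalities, so $\mathrm{FDP}\to1-1/L$. At least $L-1$ subspaces have $|K_\ell|\le T/2$. By (8), almost all of their columns contain a false connection. □

## Section C: Threshold in the batch size

Fix $\alpha\in(0,1)$. Let $P$ be an orthogonal projection of $\mathbb R^d$ of rank $s=\lfloor\alpha^2d\rfloor$, and choose the subspaces so that

$$U_k^\top U_\ell=\mu P\quad(k\ne\ell),\qquad 1-\eta\le\mu\le1.\tag{9}$$

They exist because the block Gram matrix $I_L\otimes(I-\mu P)+\mu\mathbf 1\mathbf 1^\top\otimes P$ is positive semidefinite. For $\mu<1$ it is positive definite, so the subspaces are linearly independent. Their normalized affinity $\|U_k^\top U_\ell\|_F/\sqrt d$ tends to $\alpha$, which may be arbitrarily small.

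**Theorem 2.** *Assume (3) and (9), fix $\varepsilon>0$, and define*

$$B^*=\frac{(1-\alpha^2)L}{(L-1)\,\psi}\asymp d^{1+\beta}(\log d)^{3/2}.$$

*Each of the following holds with probability tending to one.*

*(a) If $B\le(1-\varepsilon)B^*$ and $\beta>(1+\alpha)^2/4$, the output of S⁵C has $\mathrm{fc}\to0$ and $\mathrm{FDP}\to0$. If moreover $B=1$, all but $o(N)$ columns are correct.*

*(b) If $(1+\varepsilon)B^*\le B\le N$, the output has $\mathrm{gain}\sim T\psi$ and $\mathrm{FDP}\to1-1/L$. At least $(1-1/L-o(1))N$ columns contain a false connection.*

*(c) The conclusions of (b) hold for every subsample of size at most $T$ whose gain is $1-o(1)$ times the largest possible.*

Two kinds of candidate compete. Put $b=B\psi$. A near copy of a batch point scores about $1$ from that point and $b/L$ from the rest of its subspace. A near copy of its normalized shared component scores only $\alpha^2$ from that point, but it collects $b$ from all subspaces together. The threshold solves $1+b/L=\alpha^2+b$. The main work is to show that no other candidate does better, whatever has been selected before.

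Lemmas 5–7 concern a fixed dictionary with $|K|\le T$. Lemma 8 transfers them to the algorithm.

**Lemma 5.** *Under $\mathbb P_\ell$, w.o.p. $\|m_K(x)\|\le d^{-\beta/3}$. Let $y$ be independent of $x$ and uniform on the unit sphere of either (i) $\mathcal S_\ell$ or (ii) $\operatorname{range}(U_kP)$, for any $k$. Then*

$$\mathbb E\,q_\ell(y)\ge(1-o(1))\psi,\qquad\mathbb P\{|\langle r_K(x),y\rangle|>\lambda\}\ge(1-o(1))p.$$

*Only case (ii) needs (9).*

*Proof.* Lemma 2 gives $G_\ell(K)\le d^{-\beta}$ for large $d$, and $\|m_K\|$ is 1-Lipschitz. Concentration gives the first claim.

Let $j\in\{d,s\}$ be the dimension of the space carrying $y$. W.o.p. the projection of $x$ onto it has norm at least $(1-2\eta)\sqrt{j/d}$. The projection of $r_K(x)$ then has norm at least $(1-3\eta)\sqrt{j/d}$. On $[-2\tau,2\tau]$, the density of $\sqrt j$ times a coordinate of $y$ is $1+o(1)$ times the standard normal density. The range beyond $2\tau$ contributes negligibly to $p$ and $\psi$. Since $\eta\tau^2\to0$, both bounds follow from (4). □

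In the next two lemmas $B\le d^6$, the points $x_1,\dots,x_B$ are independent with law $L^{-1}\sum_\ell\mathbb P_\ell$, and

$$Z(y)=\sum_{i\le B}\phi(\langle r_K(x_i),y\rangle).$$

For $V\subset\mathbb S^{d-1}$ let $\omega(V)=\mathbb E\sup_{v\in V}\langle\gamma,v\rangle$, where $\gamma\sim\mathcal N(0,I/d)$.

Put $R=1+\tau^{-2}$. A convex function with values in $[0,A]$ on the ball of radius $R$ is $A\tau^2$-Lipschitz on the unit ball. Between unit vectors at distance at most $\eta$ it therefore changes by $o(A)$. We call this the *continuity bound*. It applies to $q$ with $A=\psi(\sigma R)=O(\psi)$.

**Lemma 6.** *Fix $k$ and a nonempty closed set $V\subset\mathbb S^{d-1}$. W.o.p.,*

$$Z(U_kv)\le\omega(V)^2+Bq(U_kv)+o(1+b)\qquad\text{for all }v\in V,$$

*and $Z$ changes by $o(1+b)$ between unit vectors of $\mathcal S_k$ at distance at most $\eta$.*

*Proof.* Put $\rho_i=U_k^\top r_K(x_i)$. For $\theta>0$ define

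$$\Gamma=\sup_{v\in V}\Big(\sum_i(|\langle\rho_i,v\rangle|-\theta)_+^2\Big)^{1/2}=\sup_{v\in V,\ \|u\|\le1}\Big(\sum_iu_i\langle\rho_i,v\rangle-\theta\|u\|_1\Big).$$

This is a convex, 1-Lipschitz function of $(\rho_i)\in\mathbb R^{Bd}$. We first show that, w.o.p.,

$$\Gamma\le\omega(V)+\big(B\,\mathbb E(\sigma|g|-\theta)_+^2\big)^{1/2}+o(1).\tag{10}$$

Condition on the labels $\ell_i$ and write $x_i=U_{\ell_i}\gamma_i/\|\gamma_i\|$, with independent $\gamma_i\sim\mathcal N(0,I/d)$. Replace $\gamma_i/\|\gamma_i\|$ by the projection of $\sigma\gamma_i$ onto the unit ball. W.o.p. this changes nothing. It makes $(\rho_i)$ an odd, hence centered, $\sigma$-Lipschitz function of $(\gamma_i)$.

By [12, Lemma 2.4], a centered 1-Lipschitz image in $\mathbb R^n$ of a standard Gaussian vector in $\mathbb R^n$ has the law of the average of two, possibly dependent, standard Gaussian vectors. By convexity, replacing every $\rho_i$ by $\sigma\gamma_i$ can only increase $\mathbb E\Gamma$.

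The Sudakov–Fernique inequality [13, Theorem 2.2.3] says that, of two Gaussian processes with equal means, the one with larger mean square increments has the larger expected supremum. For unit $v,v'$ and $\|u\|,\|u'\|\le1$,

$$\|u-u'\|^2+\|v-v'\|^2-\|uv^\top-u'v'^\top\|_F^2=2(1-\langle u,u'\rangle)(1-\langle v,v'\rangle)\ge0.$$

We may thus pass to the process $\sigma\langle\gamma,v\rangle+\sigma\langle\gamma',u\rangle-\theta\|u\|_1$, with an independent $\gamma'\sim\mathcal N(0,I_B/d)$. Its expected supremum is at most the right side of (10), by Jensen's inequality. Gaussian concentration gives $\Gamma\le\mathbb E\Gamma+d^{-1/4}$ w.o.p., which proves (10).

Taking $V=\mathbb S^{d-1}$ and $\theta=\lambda/R$ in (10) gives $Z=O(1+b)$ on the ball of radius $R$ in $\mathcal S_k$. The continuity bound proves the last claim of the lemma.

Now split $\phi=\phi_1+\phi_2$, where $\phi_2(t)=(|t|-\lambda-d^{-1/2})_+^2$, and split $Z=Z_1+Z_2$ accordingly. By (4), $\mathbb E\phi_2(\sigma g)=o(\psi)$. So (10) gives

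$$Z_2(U_kv)\le\omega(V)^2+o(1+b)\qquad(v\in V).\tag{11}$$

The function $\phi_1$ is even and convex, and

$$0\le\phi_1(t)\le\min\{\phi(t),\,2d^{-1/2}(|t|-\lambda)_+\}.$$

Fix a unit $v$ and put $W=(d\tau/4)\,\phi_1(\langle\rho_1,v\rangle)$, with the labels random again. Let $Y$ be exponential with rate $\tau/\sigma^2$. Lemma 1 and the overshoot bound give

$$\mathbb E[W^2e^W]\le p(\sigma)\,\mathbb E\big[(\tau Y^2/4)^2e^{\tau Y/2}\big]=O(p/\tau^2)=O(d\psi).$$

Use $e^W\le1+W+W^2e^W$ and $\mathbb EZ_1\le Bq$. The exponential Markov inequality yields

$$\mathbb P\{Z_1(U_kv)>Bq(U_kv)+\tau^{-1/2}(1+b)\}\le\exp\big(-d\sqrt\tau(1+b)/4+O(db)\big)\le e^{-d\sqrt\tau/8}.$$

The sphere has an $\eta$-net of size $(3/\eta)^d=e^{O(d\log\tau)}$, so w.o.p. this bound holds on the whole net. The continuity bound for $Z_1$ and $q$ extends it to the sphere with error $o(1+b)$. Adding (11) finishes the proof. □

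**Lemma 7.** *W.o.p., some unit vector $y\in\bigcup_\ell\mathcal S_\ell$ satisfies*

$$Z(y)\ge\max\{1+b/L,\ \alpha^2+b\}-o(1+b).\tag{12}$$

*Proof.* Write $x_i=U_{\ell_i}z_i$. Consider the candidates $y_i=x_i$ and $y_i'=U_{\ell_i}Pz_i/\|Pz_i\|$. By Lemma 5 and concentration of $\|Pz_i\|$, w.o.p. the $i$-th term of $Z$ is $1-o(1)$ at $y_i$ and $\alpha^2+o(1)$ at $y_i'$.

Given $x_i$, the other terms at either candidate $y$ are independent and nonnegative, with mean $q(y)$. Their second moments are $O(\psi/d)$, by Lemma 1 and the overshoot bound. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ shows that their sum falls more than $t$ below its mean with probability at most $\exp(-cdt^2/b)$. Taking $t=d^{-1/4}(1+b)$, we obtain w.o.p., for all $i$,

$$Z(y_i)\ge1+Bq(y_i)-o(1+b),\qquad Z(y_i')\ge\alpha^2+Bq(y_i')-o(1+b).$$

If $B\le d$, then $b=o(1)$ and we are done. Suppose $B>d$. Both $q_{\ell_i}(y_i)$ and $q(y_i')$ are at most $\psi(\sigma)$, and both have mean at least $(1-o(1))\psi$ by Lemma 5. By Markov's inequality, each is at least $(1-o(1))\psi$ with probability at least $1/2$, independently over $i$. W.o.p. each of these events occurs for some $i$. Since $q\ge q_{\ell_i}/L$, (12) follows. □

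**Lemma 8.** *W.o.p., every unit vector of every $\mathcal S_\ell$ is within distance $\eta$ of at least $d^7$ data points from $\mathcal S_\ell$. If $B\le d^6$, the batch of any iteration is w.o.p. disjoint from the current subsample. It can be coupled to agree w.o.p. with an i.i.d. sample from $L^{-1}\sum_\ell\mathbb P_\ell$ that is independent of the current dictionary.*

*Proof.* Each sphere is covered by at most $(6/\eta)^d$ caps of radius $\eta/2$. Each cap therefore has measure at least $(\eta/6)^d$, and contains at least $(\log d/6)^d$ data points in expectation. Chernoff's bound proves the first claim.

The current index set $I$ is independent of the past. It meets $S$ or an earlier batch with probability at most $BT(B+1)/N$. Rerun the earlier iterations with the indices of $I$ barred as candidates. Outside the event just described, the rerun returns the same dictionary. Whenever $I$ misses the earlier batches, the rerun does not read the points indexed by $I$, so we may redraw them within their subspaces.

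Finally, the labels of $I$, listed in random order, are independent of the past and within total variation distance $B^2/N$ of independent uniform labels. All these errors are $O(TB^2/N)$. □

### Proof of Theorem 2

*Proof.* Suppose first that $B\le d^6$, and consider any iteration. By Lemma 8, we may apply Lemmas 5–7 conditionally on the current dictionary.

A candidate $j\notin I$ has score $Z(x_j)$. For $j\in I$, formula (2) replaces the $j$-th term of $Z(x_j)$, which is $1-o(1)$, by a number that is at most one. Its score is thus at most $Z(x_j)+o(1)$. Some data point outside $S\cup I$ lies in the same subspace as the vector of Lemma 7 and within $\eta$ of it. Hence w.o.p. a point $y=U_kv$ is added, and it satisfies (12).

Put $w=\|Pv\|$ and

$$h(w)=\alpha w+\sqrt{(1-\alpha^2)(1-w^2)}.$$

Then $h\le1$, with equality only at $w=\alpha$, and $h(1)=\alpha$. Divide the sphere into $d$ closed slices, on each of which $\|Pv\|$ ranges over an interval of length $1/d$. The slice containing $v$ has $\omega=h(w)+o(1)$. Lemma 6 and (12) give

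$$h(w)^2+Bq(y)\ge\max\{1+b/L,\ \alpha^2+b\}-o(1+b).\tag{13}$$

On the other hand, Lemma 1 gives

$$q(y)\le\frac1L\psi(\sigma)+\Big(1-\frac1L\Big)\psi\Big(\sigma\frac{1+w}2\Big).\tag{14}$$

So $Bq(y)\le(1+o(1))b$ always, and $Bq(y)\le(1/L+o(1))b$ if $w$ stays away from one. With $b^*=B^*\psi$, note that

$$(\alpha^2+b)-(1+b/L)=(1-1/L)(b-b^*).\tag{15}$$

*Part (a).* Here $b\le(1-\varepsilon)b^*$. If $w\to1$ along a subsequence, the left side of (13) is at most $\alpha^2+b+o(1)$, which is impossible by (15). Thus $w$ stays away from one, and (13) forces $h(w)\to1$. Hence $w\to\alpha$, uniformly over the iterations. By (6) and (4),

$$\mathrm{fc}\le T\,p\Big(\frac{1+\alpha}2+o(1)\Big)=d^{\,1-4\beta/(1+\alpha)^2+o(1)}\to0.\tag{16}$$

We next show that many columns are nonzero. Fix $\delta>0$ with $\beta<1-\delta^2$, and consider the first $t_0=\lfloor d/\log d\rfloor$ iterations. During them $E=U_k^\top\operatorname{span}K_k$ has dimension $o(d)$. The set $V$ of unit vectors whose projection onto $E$ has norm at least $\delta$ is therefore empty or has $\omega(V)^2\le1-\delta^2+o(1)$. Since $Bq(y)\le b/L+o(1)$, Lemma 6 and (12) exclude $v\in V$. So each of these selected points has distance at least $\sqrt{1-\delta^2}$ from the span of the earlier ones in its subspace.

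Suppose $\mathcal S_k$ receives at least $t_0/(2L)$ of them, say $U_kv_1,U_kv_2,\dots$. Write a new point as $x=U_k\gamma/\|\gamma\|$. Given the earlier inner products, $\langle\gamma,v_j\rangle$ is Gaussian with variance at least $(1-\delta^2)/d$. A zero column requires $|\langle x,U_kv_j\rangle|\le\lambda$ for every $j$. Hence

$$\mathbb P_k\{c(x)=0\}\le\mathbb P\{\|\gamma\|>\sigma\}+\Big(1-p\big(\sqrt{1-\delta^2}/\sigma\big)\Big)^{t_0/(2L)}\to0.$$

Some subspace receives this many points. Thus $\mathrm{tc}+\mathrm{fc}\ge1/L-o(1)$, and (16) gives $\mathrm{FDP}\to0$.

If $B=1$, candidates outside the subspace of the batch point score at most $\alpha^2+o(1)$, while the winner scores at least $1-o(1)$. Each selected point therefore has the label of its batch point. W.o.p. every subspace receives at least $t_0/(2L)$ of the first $t_0$ points, so all but $o(N)$ columns are correct.

*Part (b).* We claim that w.o.p. every iteration adds a point with

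$$q(y)\ge(1-o(1))\psi.\tag{17}$$

Let $B\le d^6$. Since $b\ge(1+\varepsilon)b^*$, the difference (15) is at least $c(1+b)$ for a fixed $c>0$. By (13) and (14), $w$ cannot stay away from one along any subsequence. So $h(w)^2\to\alpha^2$, and (13) gives (17).

Let $B>d^6$. Condition on the data and the past. Hoeffding's inequality also holds for sampling without replacement [15]. At each net point of Lemma 4, the batch average of $\phi(\langle r_i,y\rangle)$ is thus within $d^{-9/4}$ of the full average, except with probability $2e^{-2d^{3/2}}$. This permits a union bound over the net. Each term is 2-Lipschitz in $y$, and omitting one changes the average by $O(1/B)$. By Lemma 4, every score (2) equals $B(q(x_j)+o(\psi))$.

By Lemma 5(ii), some unit vector of $\mathcal S_1$ has $q\ge(1-o(1))\psi$. By Lemma 8 and the continuity bound, so does a data point outside $S$. This proves (17).

Summing (5) over the iterations gives $\mathrm{gain}\ge(1-o(1))T\psi$. Parts (a) and (c) of Theorem 1 complete (b).

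*Part (c).* By (b) with $B=N$, the largest gain is at least $(1-o(1))T\psi$. Apply Theorem 1 again. □

## Section D: Infinite data case

Theorem 2 counts connections, so it leaves open whether the labels could still be read from the weights. We rule this out for the idealization that the batch approximates. *Population S⁵C* runs $T$ iterations, each adding a maximizer of $q$ over all unit vectors of $\bigcup_\ell\mathcal S_\ell$.

**Theorem 3.** *Take $T$ and $\lambda$ from (3), and assume (9) with $\mu=1$. For all large $d$, every vector selected by population S⁵C lies in $\mathcal S_0=\bigcap_\ell\mathcal S_\ell$. Consequently, the coefficient vectors of independent points drawn from $L^{-1}\sum_\ell\mathbb P_\ell$ are jointly independent of their labels.*

*Proof.* The space $\mathcal S_0$ has dimension $s$, and its orthogonal complements within the $\mathcal S_\ell$ are mutually orthogonal. Write $x=x_0+x_\perp$ with $x_0\in\mathcal S_0$ and $x_\perp\perp\mathcal S_0$. The law of $x_0$ does not depend on the label. If $K\subset\mathcal S_0$, then $c(x)=c(x_0)$ and $r_K(x)=r_K(x_0)+x_\perp$. It therefore suffices to prove the first claim, which we do by induction.

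Let $K\subset\mathcal S_0$, and let $y=wy_0+\theta\xi\in\mathcal S_k$ maximize $q$. Here $y_0\in\mathcal S_0$ and $\xi\perp\mathcal S_0$ are unit vectors of $\mathcal S_k$, and $w,\theta\ge0$ satisfy $w^2+\theta^2=1$. Put

$$F=\langle r_K(x_0),y_0\rangle,\qquad f(t)=\mathbb E\,\phi(tF).$$

Then $f$ is convex, $f(t)\le\psi(\sigma t)$, $q(y_0)=f(1)$, and $q_\ell(y)=f(w)$ for $\ell\ne k$.

Lemma 5(ii) gives $q(y)\ge(1-o(1))\psi$. Since $q_k(y)\le\psi(\sigma)$, we get $f(w)\ge(1-o(1))\psi$. By (4), this forces $\theta\tau\to0$. Lemma 3, applied to $t\mapsto f(wt)$, gives

$$f(1)-f(w)\ge(1-w)f'(w)\ge(1-o(1))\,\theta^2p/d.\tag{18}$$

Under $\mathbb P_k$, the variable $\zeta=\langle x_\perp,\xi\rangle$ is symmetric given $x_0$. The function $\phi$ vanishes on $[-\lambda,\lambda]$, and $\phi'$ is 2-Lipschitz. Hence

$$q_k(y)=\mathbb E\,\phi(wF+\theta\zeta)\le f(w)+\theta^2\,\mathbb E\big[\zeta^2\,\mathbf 1\{|F|+\theta|\zeta|>\lambda\}\big].\tag{19}$$

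W.o.p., $|\zeta|$ is at most

$$\bar\zeta=\sigma\sqrt{1-s/d}\;\big|\langle x_\perp/\|x_\perp\|,\xi\rangle\big|.$$

This variable is independent of $F$ and has second moment $\sigma^2/d$. Also $\sqrt d\,\bar\zeta$ is subgaussian with an absolute constant.

The standard normal hazard rate at $t\ge0$ is at most $t+1$. So Lemma 1 gives $\mathbb P\{|F|>\lambda-u\}\le p(\sigma)e^{(\tau+1)\sqrt d\,u}$ for all $u\ge0$. As $\theta\tau\to0$, the last expectation in (19) is at most

$$p(\sigma)\,\mathbb E\big[\bar\zeta^2e^{(\tau+1)\theta\sqrt d\,\bar\zeta}\big]+e^{-d^c}=(1+o(1))\,p/d.$$

Combining this with (18),

$$q(y)-q(y_0)\le\Big(\frac1L-1+o(1)\Big)\frac{\theta^2p}{d}.$$

For large $d$ the right side is negative unless $\theta=0$. Since $y$ is a maximizer, $y\in\mathcal S_0$. □

## Section E: Random sampling and full dictionary cases

The next two propositions show that the failure above is caused by the selection, since the same data can be handled without it.

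**Proposition 4 (Counterpart of Theorems 1 and 2).** *Assume (3), and let $S$ be a uniform $T$-subset of $[N]$. For arbitrary subspaces, with probability tending to one,*

$$\mathrm{tc}(S)\sim Tp/L,\qquad\mathrm{gain}(S)\ge(1-o(1))T\psi/L.$$

*If also (9) holds and $\beta>(1+\alpha)^2/4$, then with probability tending to one all but $o(N)$ columns are correct.*

*Proof.* Given their labels, the members of $K$ are independent and uniform. A member $y$ is used whenever $|\langle r_{K\setminus y}(x),y\rangle|>\lambda$. Lemma 5(i) therefore gives $\mathbb E\,\mathrm{tc}\ge(1-o(1))Tp/L$. In the same way, (5) and Lemma 5(i) give $\mathbb E\sum_\ell G_\ell(K_\ell)\ge(1-o(1))T\psi$.

These means match the deterministic upper bounds from (7) and Lemma 2. By Markov's inequality, both estimates hold in probability. Since $G_\ell(K)\ge G_\ell(K_\ell)$, the first claim follows.

Under (9), w.o.p. every member $U_kv$ of $K$ has $\|Pv\|=\alpha+o(1)$, so (16) applies. W.o.p. each subspace has at least $T/(2L)$ members. The expected fraction of zero columns is then at most $(1-p/2)^{T/(2L)}+o(1)\to0$. □

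**Proposition 5 (Full dictionary).** *Assume (3) and (9) with $\mu=1-\eta$. W.o.p., the representation with $S=[N]$ has SDP.*

*Proof.* We use the standard inradius argument [3, 5]. Solve (1) for $x_i$ using only its own subspace, and let $r$ be the residual. By Lemma 8, some other point $x_j$ of that subspace has $\langle r,x_j\rangle\ge(1-\eta^2/2)\|r\|$. Hence $\|r\|\le\lambda/(1-\eta^2/2)$.

Every point $y$ of another subspace then has $|\langle r,y\rangle|\le\mu\|r\|<\lambda$. So $r$ is also the residual of the full problem, and no such $y$ is used. The column is nonzero because $x_i$ has a neighbor within distance $\eta$. □

### Scope of the results

Take $\mu=1-\eta$ and $\beta>(1+\alpha)^2/4$. On the same independent subspaces and with the same $\lambda$, full SSC has SDP, while uniform sampling and S⁵C with $B=1$ get almost every column right. For S⁵C above the threshold, and for the optimal subsample, a fraction $1-1/L$ of the connections is asymptotically false.

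Our proof needs very large $N$ so that the data contain points near the shared directions. We make no claim for $N$ polynomial in $d$, or for $\lambda$ outside (3). For $1<B\le(1-\varepsilon)B^*$, we prove that almost all columns are nonzero in at least one subspace, not in every subspace. Complete loss of the label information is proved only in the setting of Theorem 3.
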